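# Multiple Imputations Particle Filters: Joint Almost Sure Convergence and Sharp Rate Conditions Under a Bounded Observed-Data Likelihood

Claude

*Autonomous unpublished manuscript*

***Abstract*—The multiple imputations particle filter (MIPF) weights $N$ particles once for each of $M$ imputed values of the missing observations and averages the results. Zhang *et al.* obtained an iterated almost sure limit for a Feller kernel and bounded, continuous, positive likelihoods. We study the same algorithm, with exact imputations and a fixed horizon, assuming only that the available observations have a bounded likelihood with positive predictive mean. We prove a finite-sample exponential bound, and almost sure convergence along any sequence of runs with $\min(N_k,M_k)/\log k\to\infty$. For $N=M$, we give necessary and sufficient conditions for each rate $N^{-a}$ in probability, $0<a\le1/2$, and for the central limit theorem, to hold for all bounded functions of the state and the missing data. A weight moment of order $3/2$ suffices for the central limit theorem, and no lower order does. Almost sure convergence is also proved for two estimated imputation laws.**

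***Index Terms*—Particle filter, missing data, multiple imputations, almost sure convergence, central limit theorem.**

## I. Introduction

Non-linear state estimation seeks the distribution of a hidden state given noisy measurements. The particle filter (PF) [2] approximates this distribution by weighted samples. When some sensors fail to report, the MIPF of Zhang, Khwaja, Luo, Housfater and Anpalagan [1] combines the PF with multiple imputations [3].

Building on [4], Theorem 1 of [1] states that the MIPF converges almost surely in an iterated limit in the numbers of particles and imputations. It assumes a Feller transition kernel and a bounded, continuous, strictly positive likelihood. It gives no rate and no statement about joint growth of the two sample sizes. Several existing approaches bear on these questions.

One approach is general PF theory. It provides error bounds and central limit theorems (CLTs) [5], [6], almost sure convergence under fourth moments of the weights [7], and recent bounds over long horizons [8]. These results concern updates with one normalizing constant. The MIPF normalizes separately for each imputation, and its weights need not be bounded uniformly over the imputations, even under the hypotheses of [1].

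Another approach is to bound the error of each imputed filter and average the bounds. For weights with a moment of order $p\in(1,2)$, [9, Prop. 2.1] gives a one-step error of order $N^{-(p-1)/p}$. This is $N^{-1/3}$ at $p=3/2$. The approach loses the cancellation between imputations.

A third approach is nested simulation. Joint error bounds or CLTs are available for recycled samples in a single step under moments of order two or more [10], [11], for nested PFs with bounded likelihoods [12], and for mixtures of conditional posteriors under bounds on $\chi^2$ divergences [13]. These are sufficient conditions, and they do not cover weights of infinite variance.

In this paper, we keep only the boundedness of the likelihood of the *available* observations. The transition kernel and the density of the missing observations are arbitrary. For exact imputations and a fixed horizon, we prove the following.

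1. The error satisfies an exponential bound for every $N$ and $M$. This gives joint almost sure convergence, with a rate, whenever $\min(N_k,M_k)/\log k\to\infty$ (Theorem 1).
2. Let $N=M$, let $0<a\le 1/2$, and let $\tau_t$ be the posterior tail of the normalized complete-data weight. The rate $N^{-a}$ holds in probability, at all times and for all bounded functions of the state and missing data, if and only if every $\tau_t(u)$ is $O(u^{-a})$. For $a<1/2$, the same condition characterizes the almost sure rate (Theorem 2).
3. For the same class of functions, the centered CLT holds if and only if every $\tau_t(u)$ is $o(u^{-1/2})$ (Theorem 3).

Thus the MIPF can attain the rate $N^{-1/2}$ even when none of the filters it averages does. To our knowledge, these characterizations are new. Theorem 4 treats estimated imputation laws.

The proofs borrow several ideas. The telescoping of local errors is standard [5]. Applying bounded differences to an integrated density error follows Devroye [14]. Testing against a level set of the weight follows Chatterjee and Diaconis [15]. The linearization is the projection familiar from estimation with known marginals [16]. The new step is a domination inequality, Lemma 1, which carries second-order estimates through the non-linear recursion without moment assumptions.

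Section II states the model, and Sections III and IV describe the algorithms. Section V contains the convergence analysis. Section VI works out examples, and Section VII concludes.

**NOTATION**

| Symbol | Meaning |
|---|---|
| $N,\ M,\ n$ | numbers of particles and imputations, and $n=\min(N,M)$ |
| $\eta_t,\ \psi_t$ | exact predictor and posterior |
| $\nu(f),\ \nu Q,\ Qf$ | integral of $f$, and actions of a kernel $Q$ |
| $\lvert\nu\rvert,\ \lVert\nu\rVert$ | variation measure of $\nu$ and its total mass |
| $\lVert W\rVert_p$ | $L^p$ norm of a random variable |
| $C$ | in Section V, a constant depending only on $T$ and $G$ below |

## II. Problem Formulation

The state $X_t$ is a Markov chain on a Polish space $\mathsf X$, with initial law $\psi_0$ and transition kernels $K_t$. We fix a horizon $T$, the response pattern and the available observations $y_{1:T}$. The symbols $\mathbb P$ and $\mathbb E$ refer to the randomness of the algorithm.

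The missing observations $Z_t$ take values in a Polish space $\mathsf Z_t$, which is a single point if nothing is missing. The complete-data likelihood is $g_t(x)q_t(z|x)$. Here $g_t$ is the likelihood of $y_t$, and $q_t(\cdot|x)$ is a finite-valued probability density with respect to a $\sigma$-finite measure $dz$. All functions are jointly measurable. For data missing at random, Bayes' rule gives

$$\eta_t=\psi_{t-1}K_t,\qquad \psi_t(dx,dz)=\frac{g_t(x)q_t(z|x)}{\eta_t(g_t)}\,\eta_t(dx)\,dz, \tag{1}$$

where $K_t$ acts on the state coordinate. The state marginal of $\psi_t$ is the target in [1].

*Standing assumption:* For $t\le T$, $g_t$ is bounded and $\eta_t(g_t)>0$. We put
$$G=\max_{t\le T}\ \sup_x\ g_t(x)/\eta_t(g_t).$$

## III. Particle Filters and Multiple Imputations

### A. Particle Filters

The bootstrap PF that ignores the missing data draws $\tilde x^1,\dots,\tilde x^N$ independently from its previous estimate propagated by $K_t$. Its new estimate is

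$$\sum_i\tilde w^i\delta_{\tilde x^i},\qquad \tilde w^i\propto g_t(\tilde x^i). \tag{2}$$

Throughout, weights are normalized to sum to one, and are set to $1/N$ if they all vanish.

### B. Multiple Imputations

The posterior density of the missing data and the normalized complete-data weight are

$$h_t(z)=\frac{\eta_t(g_tq_t(z|\cdot))}{\eta_t(g_t)},\qquad \ell_t(x,z)=\frac{g_t(x)q_t(z|x)}{\eta_t(g_t)h_t(z)}.$$

We set $\ell_t=0$ where $h_t\in\{0,\infty\}$ and write $h_t(dz)=h_t(z)dz$. For $h_t$-almost every $z$ and for every $x$,

$$\eta_t(\ell_t(\cdot,z))=1,\qquad \int\ell_t(x,z)h_t(dz)\le G. \tag{3}$$

Moreover, $\psi_t(dx,dz)=\ell_t(x,z)\eta_t(dx)h_t(dz)$. Our results are expressed through

$$\tau_t(u)=\psi_t(\ell_t>u),\qquad \Delta_t(n)=\sum_{s=1}^t\psi_s\big(\min(1,\ell_s/n)\big)=\sum_{s=1}^t\frac1n\int_0^n\tau_s(u)\,du, \tag{4}$$

with $\Delta_0=0$. By dominated convergence, $\Delta_t(n)\to0$ in every model.

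## IV. Multiple Imputations Particle Filter

### A. The Imputing Function

As in the convergence analysis of [1, Sec. V, Eq. (16)], the imputations are drawn from $h_t$ and share one particle set. In practice, $h_t$ is replaced by the estimate of [1, Sec. IV-A],

$$\phi_t(dz)=\sum_i\tilde w^iq_t(z|\tilde x^i)\,dz. \tag{5}$$

We use $h_t$ except in Section V-F.

### B. The Algorithm

Start from $\psi_0^{N,M}=\psi_0$. At time $t$:

1. Draw $x^1,\dots,x^N$ independently from $\psi_{t-1}^{N,M}K_t$. Let $\eta_t^N$ be their empirical measure.
2. Independently, draw $z^1,\dots,z^M$ i.i.d. from $h_t$.
3. Define $\pi^N_{t,z}=\sum_iw^i(z)\delta_{(x^i,z)}$, where $w^i(z)\propto g_t(x^i)q_t(z|x^i)$. Put $\xi^j=\pi^N_{t,z^j}$. Optionally, replace every $\xi^j$ by the empirical measure of $N$ independent draws from it.
4. Set $\psi_t^{N,M}=M^{-1}\sum_j\xi^j$.

The results hold with or without the resampling in step 3. We write
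$$e_t^{N,M}(f)=\psi_t^{N,M}(f)-\psi_t(f).$$

## V. MIPF Convergence Analysis

We use two standard inequalities [17, Thms. 3.1 and 6.2]. Let $W$ be a bounded function of independent variables $\zeta_1,\dots,\zeta_r$.

- *Efron–Stein:* $\operatorname{Var}W\le\sum_i\mathbb E(W-W_i)^2$ whenever $W_i$ is a function of the variables other than $\zeta_i$.
- *Bounded differences:* If changing one variable changes $W$ by at most $c/r$, then $\|W-\mathbb EW\|_p\le Cc\sqrt{p/r}$ for all $p\ge1$.

### A. Probability Space Formulation

Let $\rho(v)=\min(|v|,v^2)$. This function is 2-Lipschitz, and

$$\rho(v+w)\le v^2+2|w|,\qquad \rho(v+w)\le4\rho(v)+4\rho(w). \tag{6}$$

For a time $s$, a finite signed measure $\sigma$ on $\mathsf X$ and $|f|\le1$, define

$$A^f_\sigma(z)=\int\ell_s(x,z)f(x,z)\sigma(dx),\qquad L_\sigma=A^1_\sigma,\qquad J_s(\sigma,f)=\int\rho(A_\sigma^f(z))\,h_s(dz).$$

By (3), $A_\sigma^f$ is well defined $h_s$-almost everywhere, and

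$$|J_s(\sigma,f)-J_s(\sigma',f)|\le2G\|\sigma-\sigma'\|. \tag{7}$$

The MIPF divides by $L_{\eta_s^N}(z)$, which can be arbitrarily small. For the analysis only, we regularize this division. Fix a $C^2$ function $\theta:[0,\infty)\to[1/3,3]$ that equals $1/L$ on $[1/2,2]$ and is constant on $[3,\infty)$. Then

$$L|\theta(L)-\theta(L')|\le C|L-L'|,\qquad |1-L\theta(L)|\le C\rho(L-1). \tag{8}$$

For $L\le6$, the first bound holds because $\theta$ is Lipschitz. For $L>6$, either $\theta(L)=\theta(L')$ or $|L-L'|\ge L/2$. In the second bound, the left side vanishes on $[1/2,2]$ and is at most $1+3L$ elsewhere.

For a finite positive measure $\nu$ on $\mathsf X$, put

$$\nu B_s(dx,dz)=\ell_s(x,z)\nu(dx)h_s(dz),\qquad U_s(\nu)(dx,dz)=\theta(L_\nu(z))\,\nu B_s(dx,dz).$$

By (3), $U_s(\eta_s)=\eta_sB_s=\psi_s$. We number the half-steps of the recursion as follows.

| Level $k$ | Exact $\mu_k$ | Computed $\hat\mu_k$ | Conditional mean $m_k$ | Map $\Lambda_k(\nu)$ | Kernel $Q_k$ |
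|---|---|---|---|---|---|
| $2s-1$ | $\eta_s$ | $\eta_s^N$ | $\psi_{s-1}^{N,M}K_s$ | $\nu K_s$ | $K_s$ |
| $2s$ | $\psi_s$ | $\psi_s^{N,M}$ | $\int\pi^N_{s,z}h_s(dz)$ | $U_s(\nu)$ | $B_s$ |

Set $\mu_0=\hat\mu_0=\psi_0$, and let $\mathcal F_k$ be the history through level $k$. Given $\mathcal F_{k-1}$, the measure $\hat\mu_k$ is an average of at least $n$ i.i.d. random probability measures with mean $m_k$. Section V-B uses nothing else about the sampling.

Write $\Phi_{j,k}=\Lambda_k\circ\dots\circ\Lambda_{j+1}$ and $Q_{j,k}=Q_{j+1}\cdots Q_k$, both being the identity for $j=k$. Then $\mu_k=\Phi_{j,k}(\mu_j)=\mu_jQ_{j,k}$, and

$$\tfrac13\nu Q_k\le\Lambda_k(\nu)\le3\nu Q_k,\qquad \Phi_{j,k}(\nu)\le C\nu Q_{j,k},\qquad Q_{j,k}1\le C. \tag{9}$$

The cost of regularization is $\varepsilon_k=\|m_k-\Lambda_k(\hat\mu_{k-1})\|$, which is zero for odd $k$. With $L=L_{\eta_s^N}$, we have $U_s(\eta_s^N)=\int L\theta(L)\pi^N_{s,z}\,h_s(dz)$. Hence, by (8),

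$$\varepsilon_{2s}\le\int|1-L\theta(L)|\,h_s(dz)\le CJ_s(\eta_s^N-\eta_s,1). \tag{10}$$

### B. Propagation of the Errors

**Lemma 1:** For $j\le k\le 2T$ and every finite positive measure $\nu$ at level $j$, there is a positive kernel $P_\nu$ with $P_\nu1\le C$ and $\nu P_\nu\le C\nu Q_{j,k}$ such that

$$|\Phi_{j,k}(\nu)-\Phi_{j,k}(\nu')|\le|\nu-\nu'|P_\nu$$

for every finite positive $\nu'$. In particular, $\Phi_{j,k}$ is $C$-Lipschitz in total variation.

*Proof:* We first treat a single map $\Lambda$, with the bound $\nu P_\nu\le C\Lambda(\nu)$. For a prediction step, take $P_\nu=K_s$.

For $U_s$, write $L=L_\nu$ and $L'=L_{\nu'}$. Let $\nu_z=\ell_s(\cdot,z)\nu/L(z)$ if $0<L(z)<\infty$, and $\nu_z=0$ otherwise. Then

$$U_s(\nu)-U_s(\nu')=\Big\{\theta(L')\,\ell_s\,(\nu-\nu')(dx)+L\,[\theta(L)-\theta(L')]\,\nu_z(dx)\Big\}h_s(dz).$$

By (8) and $|L-L'|\le L_{|\nu-\nu'|}$, the required domination holds with

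$$P_\nu(x;dx',dz)=C\,\ell_s(x,z)\,(\delta_x+\nu_z)(dx')\,h_s(dz).$$

By (3), $P_\nu1\le C$. The measure $\nu P_\nu$ is a constant multiple of $\nu B_s$, and so is at most $CU_s(\nu)$ by (9).

For several steps, multiply the one-step kernels taken at $\nu,\Phi_{j,j+1}(\nu),\dots,\Phi_{j,k-1}(\nu)$. The three one-step properties pass to the product. In particular, $\nu P_\nu\le C\Phi_{j,k}(\nu)\le C\nu Q_{j,k}$. ∎

**Lemma 2:** For finite positive $\nu,\nu'$ and $|f|\le1$,

$$\big|U_s(\nu')(f)-U_s(\nu)(f)-(\nu'-\nu)(D_{s,\nu}f)\big|\le CJ_s(\nu'-\nu,1)+CJ_s(\nu'-\nu,f),$$

where the function

$$D_{s,\nu}f(x)=\int\ell_s(x,z)\big[\theta(L_\nu(z))f(x,z)+\theta'(L_\nu(z))A_\nu^f(z)\big]h_s(dz)$$

is bounded by $C$.

*Proof:* We have $U_s(\nu)(f)=\int H(L_\nu,A^f_\nu)\,dh_s$, with $H(L,A)=\theta(L)A$. On the convex cone $|A|\le L$, the first and second derivatives of $H$ are bounded, since $\theta$ is constant beyond $3$. For an increment $(v,w)$ within this cone, the first-order Taylor remainder is therefore at most

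$$C\min(|v|+|w|,\ v^2+w^2)\le C\rho(v)+C\rho(w).$$

Integrate against $h_s$. The bound on $D_{s,\nu}f$ follows from (3). ∎

Now fix $t\le T$ and abbreviate $\Delta=\Delta_t(n)$. Define

$$d_s(x)=\int\ell_s(x,z)\min(1,\ell_s(x,z)/n)\,h_s(dz),\qquad v_j=\sum_{s\le t:\ 2s-1\ge j}Q_{j,2s-1}d_s.$$

By (3), (4) and (9),

$$0\le v_j\le C,\qquad \mu_j(v_j)\le\Delta. \tag{11}$$

**Lemma 3:** Let $\nu=r^{-1}\sum_{i=1}^r\zeta_i$, where $r\ge n$ and the $\zeta_i$ are i.i.d. random probability measures at level $j$ with mean $m$. For $j\le k\le2t$, put $\nu_k=\Phi_{j,k}(\nu)$ and $\sigma_k=\nu_k-\mathbb E\nu_k$. For $|f|\le1$ and $p\ge1$:

(a) $\|\sigma_k(f)\|_p\le C\sqrt{p/n}$.

(b) If $k=2s-1$ and $W=J_s(\sigma_k,f)$, then $\mathbb EW\le Cm(v_j)$ and $\|W-\mathbb EW\|_p\le C\sqrt{p/n}$.

(c) $\|\mathbb E\nu_k-\Phi_{j,k}(m)\|\le Cm(v_j)$.

*Proof:* By Lemma 1, changing one $\zeta_i$ changes $\nu_k$ by at most $C/r$ in total variation. Bounded differences and (7) give both $L^p$ estimates.

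Let $\lambda=mQ_{j,k}$ and let $\varphi$ be bounded. Apply Efron–Stein to $\nu_k(\varphi)$ with $W_i=\Phi_{j,k}(\nu-\zeta_i/r)(\varphi)$. The same kernel $P_\nu$ serves for every $i$, so Lemma 1 and Cauchy–Schwarz give

$$\mathbb E\,\sigma_k(\varphi)^2\le\frac1{r^2}\,\mathbb E\sum_i\big(\zeta_iP_\nu|\varphi|\big)^2\le\frac Cr\,\mathbb E\,\nu P_\nu(\varphi^2)\le\frac Cn\lambda(\varphi^2). \tag{12}$$

Suppose $k=2s-1$. For fixed $z$, split $\ell_sf$ according to whether $\ell_s\le n$. Use the first inequality in (6), with (12) for the bounded part and $\mathbb E\nu_k\le C\lambda$ for the other part. This yields

$$\mathbb E\rho(A^f_{\sigma_k}(z))\le\frac Cn\lambda\big(\ell_s^2\mathbf 1\{\ell_s\le n\}\big)+C\lambda\big(\ell_s\mathbf 1\{\ell_s>n\}\big).$$

Integration in $z$ gives $\mathbb EW\le C\lambda(d_s)\le Cm(v_j)$, which completes (b).

We prove (c) by induction on $k$. The left side is zero for $k=j$. By Lemma 1,

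$$\|\mathbb E\nu_{k+1}-\Phi_{j,k+1}(m)\|\le\|\mathbb E\Lambda_{k+1}(\nu_k)-\Lambda_{k+1}(\mathbb E\nu_k)\|+C\|\mathbb E\nu_k-\Phi_{j,k}(m)\|.$$

The first term on the right vanishes at a prediction step. At an update step, apply Lemma 2 around $\mathbb E\nu_k$. The linear term has mean zero, and (b) bounds the mean remainder by $Cm(v_j)$, uniformly over $|f|\le1$. ∎

Call a random variable $W$ *controlled* if

$$|\mathbb EW|\le C\Delta\qquad\text{and}\qquad\|W\|_p\le C\big(\Delta+\sqrt{p/n}\big)\quad\text{for all }p\ge1.$$

Sums of boundedly many controlled variables are controlled. So is a nonnegative variable that is bounded above by a controlled one.

**Lemma 4:** Uniformly over $|f|\le1$, the variables $(\hat\mu_k-\mu_k)(f)$ for $k\le2t$, and $J_s(\eta_s^N-\eta_s,f)$ for $s\le t$, are controlled.

*Proof:* Put $V_j=m_j(v_j)$ and
$$\sigma_{j,k}=\Phi_{j,k}(\hat\mu_j)-\mathbb E[\Phi_{j,k}(\hat\mu_j)|\mathcal F_{j-1}].$$
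In the telescoping sum

$$\hat\mu_k-\mu_k=\sum_{j=1}^k\big[\Phi_{j,k}(\hat\mu_j)-\Phi_{j,k}(\Lambda_j(\hat\mu_{j-1}))\big],$$

add and subtract $\mathbb E[\Phi_{j,k}(\hat\mu_j)|\mathcal F_{j-1}]$ and $\Phi_{j,k}(m_j)$ in each term. Lemma 3(c), applied conditionally, and Lemma 1 give

$$\hat\mu_k-\mu_k=\sum_{j=1}^k\sigma_{j,k}+\mathcal R_k,\qquad\|\mathcal R_k\|\le C\sum_{j=1}^k(V_j+\varepsilon_j). \tag{13}$$

Assume that $V_j$ and $\varepsilon_j$ are controlled for $1\le j\le k$. This is vacuous for $k=0$. By (13) and Lemma 3(a), $(\hat\mu_k-\mu_k)(f)$ is controlled. If $k=2s-1$, then (6) and (7) give

$$J_s(\hat\mu_k-\mu_k,f)\le C\sum_{j=1}^kJ_s(\sigma_{j,k},f)+C\|\mathcal R_k\|.$$

By Lemma 3(b), the $j$th summand is at most $CV_j$ plus a centered variable whose $L^p$ norm is at most $C\sqrt{p/n}$. Thus the left side is controlled.

It remains to advance the induction when $k<2t$. The variable $\varepsilon_{k+1}$ is either zero or controlled by (10). By (9) and (11),

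$$0\le V_{k+1}\le3\hat\mu_k(Q_{k+1}v_{k+1})+C\varepsilon_{k+1}\le3\Delta+3(\hat\mu_k-\mu_k)(Q_{k+1}v_{k+1})+C\varepsilon_{k+1}.$$

The function $Q_{k+1}v_{k+1}$ is deterministic and bounded by $C$, so $V_{k+1}$ is controlled. ∎

### C. Almost Sure Convergence

**Theorem 1:** Under the standing assumption, let $t\le T$, and let $f$ be measurable on $\mathsf X\times\mathsf Z_t$ with $|f|\le1$.

(a) For all $N,M$ and $p\ge1$,

$$\mathbb P\Big(|e_t^{N,M}(f)|>C\big(\Delta_t(n)+\sqrt{p/n}\big)\Big)\le e^{-p}. \tag{14}$$

(b) Consider runs of sizes $(N_k,M_k)$, with arbitrary dependence between runs, and let $n_k=\min(N_k,M_k)$. Almost surely,

$$e_t^{N_k,M_k}(f)=O\Big(\Delta_t(n_k)+\sqrt{(\log k)/n_k}\Big).$$

If $n_k/\log k\to\infty$, then $\psi_t^{N_k,M_k}\to\psi_t$ weakly, almost surely.

(c) Suppose the weak limit $\lim_M\psi_t^{N,M}$ exists almost surely for each $N$. Then $\lim_N\lim_M\psi_t^{N,M}=\psi_t$ weakly, almost surely. The same holds with $N$ and $M$ interchanged, and for the state marginals.

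*Proof:* Part (a) follows from Lemma 4 and Markov's inequality for the $p$th moment.

For (b), take $p=2\log k$ and apply the Borel–Cantelli lemma. Weak convergence follows by using a countable convergence-determining family of bounded continuous functions.

For (c), let $f$ belong to such a family. By Fatou's lemma, the inner limit satisfies (14) with $n$ equal to the remaining index. Now argue as in (b). ∎

Part (c) is the conclusion of [1, Thm. 1], without the Feller, continuity or positivity hypotheses. The existence of the inner limit is implicit in that statement. It depends on how the runs are coupled, and it generally fails for independent runs. Parts (a) and (b) need no such proviso.

### D. Necessary and Sufficient Conditions for the Rates

In this subsection, $N=M=n$.

**Lemma 5:** For $f_n=\mathbf 1\{\ell_t>4n\}$, we have $\psi_t(f_n)=\tau_t(4n)$, whereas

$$\mathbb E\,\psi_t^{n,n}(f_n)\le\tfrac14\tau_t(4n)+C\Delta_{t-1}(n).$$

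*Proof:* Since $w^i(z)\le1$,

$$\pi^n_{t,z}(f_n)\le\sum_if_n(x^i,z)\le\frac1{4n}\sum_i\ell_t(x^i,z)f_n(x^i,z).$$

Integrating gives $\mathbb E\psi_t^{n,n}(f_n)\le\frac14\mathbb E\eta_t^n(B_tf_n)$. Here $0\le B_tf_n\le G$ and $\eta_t(B_tf_n)=\tau_t(4n)$. Finally, Lemma 4 at time $t-1$ gives

$$\|\mathbb E\eta_t^n-\eta_t\|\le\|\mathbb E\psi_{t-1}^{n,n}-\psi_{t-1}\|\le C\Delta_{t-1}(n),$$

where all three terms vanish if $t=1$. ∎

**Theorem 2:** Under the standing assumption, for $0<a\le1/2$, the following are equivalent.

(i) $\tau_t(u)=O(u^{-a})$ for every $t\le T$.

(ii) The sequence $n^ae_t^{n,n}(f)$ is bounded in probability for every $t\le T$ and every bounded measurable $f$ on $\mathsf X\times\mathsf Z_t$.

For $a<1/2$, and for any given coupling of the runs, they are also equivalent to:

(iii) Each sequence in (ii) is almost surely bounded.

*Proof:* By (4), condition (i) gives $\Delta_T(n)=O(n^{-a})$. Theorem 1 then gives (ii), and also (iii) when $a<1/2$. Clearly (iii) implies (ii).

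Assume (ii) and fix $t$. In the Banach space of bounded measurable functions with the supremum norm, consider the sets

$$S_b=\Big\{f:\ \sup_n\mathbb P\big(n^a|e_t^{n,n}(f)|>b\big)\le\tfrac18\Big\},\qquad b=1,2,\dots$$

They are closed by Fatou's lemma, and they cover the space by (ii). By Baire's theorem, some $S_b$ contains a closed ball with center $f^*$ and radius $r>0$. Writing $rf=(f^*+rf)-f^*$ and $c=2b/r$, we obtain

$$\mathbb P\big(|e_t^{n,n}(f)|>cn^{-a}\big)\le\tfrac14\qquad\text{for all $n$ and all }|f|\le1. \tag{15}$$

By Lemma 5 and Markov's inequality, with probability at least $1/2$,

$$-e_t^{n,n}(f_n)\ge\tfrac12\tau_t(4n)-C\Delta_{t-1}(n).$$

Comparing with (15) gives $\tau_t(4n)\le2cn^{-a}+C\Delta_{t-1}(n)$. Induction on $t$, using (4) and the monotonicity of $\tau_t$, proves (i). ∎

### E. Central Limit Theorem

Define

$$F_sf(z)=\eta_s\big(\ell_s(\cdot,z)f(\cdot,z)\big),\qquad D_sf(x)=\int\ell_s(x,z)\big[f(x,z)-F_sf(z)\big]h_s(dz).$$

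Since $\theta(1)=1$ and $\theta'(1)=-1$, we have $D_s=D_{s,\eta_s}$. Given $f$ at time $t$, define bounded functions backward by
$$\varphi_{2t}=f,\qquad \varphi_{2s-1}=D_s\varphi_{2s},\qquad \varphi_{2s-2}=K_s\varphi_{2s-1}.$$

**Theorem 3:** Under the standing assumption, suppose that

$$\tau_t(u)=o(u^{-1/2})\quad\text{for every }t\le T. \tag{16}$$

Let $n\to\infty$ with $n/N\to\alpha$ and $n/M\to\beta$. For every $t\le T$ and every bounded measurable $f$, the error $\sqrt n\,e_t^{N,M}(f)$ converges in law to a centered normal variable with variance

$$\sum_{s=1}^t\Big[\alpha\operatorname{Var}_{\eta_s}(\varphi_{2s-1})+\beta\operatorname{Var}_{h_s}(F_s\varphi_{2s})\Big].$$

Conversely, suppose that $\sqrt n\,e_t^{n,n}(f)$ converges in law to a limit of mean zero for every $t\le T$ and every bounded measurable $f$ on $\mathsf X\times\mathsf Z_t$. Then (16) holds.

Condition (16) holds, in particular, if $\psi_t(\ell_t^{1/2})=\iint\ell_t^{3/2}\,d\eta_t\,dh_t$ is finite for all $t\le T$.

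*Proof:* Under (16), $\Delta_T(n)=o(n^{-1/2})$. Lemma 2 at $\nu=\eta_s$, together with (10) and Lemma 4, gives

$$(m_{2s}-\psi_s)(\varphi_{2s})=(\eta_s^N-\eta_s)(\varphi_{2s-1})+R_s,\qquad\mathbb E|R_s|=o(n^{-1/2}).$$

The prediction steps are linear. Iterating backward therefore yields

$$e_t^{N,M}(f)=\sum_{k=1}^{2t}(\hat\mu_k-m_k)(\varphi_k)+\sum_{s=1}^tR_s. \tag{17}$$

Given $\mathcal F_{k-1}$, the $k$th term is an average of $N$ or $M$ bounded, centered, i.i.d. variables. We identify their conditional variances.

For $k=2s-1$, the variance is $\operatorname{Var}_{m_k}(\varphi_k)$. By Theorem 1 at time $s-1$, it converges in probability to $\operatorname{Var}_{\eta_s}(\varphi_k)$. For $s=1$ the two are equal.

For $k=2s$, write $\varphi=\varphi_k$ and rescale so that $|\varphi|\le1$. Put $L=L_{\eta_s^N}$ and $A=A^\varphi_{\eta_s^N}$. Since $L\,\pi^N_{s,z}(\varphi)=A$,

$$|\pi^N_{s,z}(\varphi)-F_s\varphi|^2\le\min\big(2,\,|L-1|+|A-F_s\varphi|\big)^2\le C\rho(L-1)+C\rho(A-F_s\varphi).$$

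By Lemma 4, the expected $h_s$-integral of the right side tends to zero. Optional resampling adds at most $1/N$ to the mean square error. Hence $\mathbb E|\xi^1(\varphi)-F_s\varphi(z^1)|^2\to0$, and the conditional variance converges in probability to $\operatorname{Var}_{h_s}(F_s\varphi)$.

Now multiply (17) by $\sqrt n$. By Taylor expansion, the conditional characteristic function of each of the $2t$ terms converges in probability to that of a centered normal law with deterministic variance. Successive conditioning, from $k=2t$ down to $k=1$, proves the CLT.

For the converse, Theorem 2 gives $\Delta_T(n)=O(n^{-1/2})$. By Lemma 4, $\sqrt n\,e_t^{n,n}(f)$ is bounded in $L^2$, so its mean tends to zero. Thus the finite signed measures
$$\chi_n=\sqrt n\,(\mathbb E\psi_t^{n,n}-\psi_t)$$
tend to zero on every measurable set.

Nikodym's convergence theorem [18, Sec. III.7] states that a setwise convergent sequence of finite signed measures is uniformly countably additive. That is, $\sup_n|\chi_n(S_i)|\to0$ whenever $S_i\downarrow\emptyset$. The sets $\{\ell_t>4n\}$ decrease to $\emptyset$, so $\chi_n(f_n)\to0$. Lemma 5 gives

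$$\tfrac34\sqrt n\,\tau_t(4n)\le-\chi_n(f_n)+C\sqrt n\,\Delta_{t-1}(n).$$

Induction on $t$ proves (16). ∎

### F. Estimated Imputing Functions

**Theorem 4:** Under the standing assumption, draw the imputations conditionally i.i.d. from (5). Let $t\le T$, $|f|\le1$ and $p\ge1$.

(a) If (5) is computed from a separate bootstrap PF (2) with $N$ particles, then
$$\|e_t^{N,M}(f)\|_p\le C\big(\Delta_t(n)+\sqrt{p/n}\big)^{1/2}.$$

(b) If (5) is computed from the MIPF's own particles, $\tilde x^i=x^i$, and $f$ depends only on the state, then
$$\|e_t^{N,M}(f)\|_p\le C\sqrt{p/n}.$$

In both cases, the state marginal converges weakly to that of $\psi_t$, almost surely, along any sequence of runs with $n_k/\log k\to\infty$.

*Proof:* (a) Put $\delta=\Delta_t(n)+\sqrt{p/n}$, and include the separate PF in $\mathcal F_0$. Now $m_{2s}=\int\pi^N_{s,z}\phi_s(dz)$, so (10) acquires the extra term $\kappa_s=\|\phi_s-h_s\|$. The $L^p$ estimates in the proof of Lemma 4 do not use its estimates of unconditional means. The same induction therefore gives

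$$\|e_t^{N,M}(f)\|_p\le C\delta+C\sum_{s\le t}\|\kappa_s\|_p.$$

Let $\tilde\eta$ be the empirical predictor of the separate PF at time $s$, and let $\tilde c=\tilde\eta(g_s)/\eta_s(g_s)$. Since $L_{\tilde\eta}h_s\le\tilde c\,\phi_s$, we have $h_s-\phi_s\le(1-L_{\tilde\eta})h_s+(\tilde c-1)\phi_s$. Taking positive parts and using Cauchy–Schwarz,

$$\kappa_s\le2J_s(\tilde\eta-\eta_s,1)^{1/2}+2|\tilde c-1|.$$

The measure $\tilde\eta$ is the MIPF predictor, without optional resampling, for the model in which $\mathsf Z_1,\dots,\mathsf Z_{s-1}$ are single points. That model has the same $\eta_s$, $h_s$ and $\ell_s$, and its quantity (4) is at most $\Delta_s(n)+sG/n$. Lemma 4 gives $\|\kappa_s\|_p\le C(\sqrt\delta+\delta)$. Since $|e_t^{N,M}(f)|\le2$, part (a) follows.

(b) Here $\int w^i(z)\phi_s(dz)=\tilde w^i$, including when all $g_s(x^i)$ vanish. The state marginals of the $\xi^j$ are therefore conditionally i.i.d. with mean (2). Lemma 4 applies to them for the model in which every $\mathsf Z_s$ is a single point. In that model $\ell_s\le G$, so the quantity (4) is at most $TG/n$.

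Almost sure convergence follows as in Theorem 1. ∎

We do not claim that the rate in (a) is sharp.

## VI. Performance Analysis

### A. The Non-Linear Growth Model

Suppose that $\mathsf Z_t=\mathbb R^d$, that $q_t$ is a bounded Lebesgue density, and that $\int|z|^dh_t(dz)<\infty$. Then $\ell_t>u$ forces $h_t(z)\le c/u$ for a constant $c$. For every $R>0$, it follows that

$$\tau_t(u)\le c'R^d/u+h_t(|z|>R).$$

Take $R^d=\epsilon\sqrt u$, let $u\to\infty$, and then let $\epsilon\to0$. This proves (16).

In the growth model of [1, Sec. VI], $d=1$ and an observation is $X_t^2/20$ plus noise. If $X_0$ has a finite second moment, so does $X_t$. The same is true under the posterior, which is at most $G^t$ times the prior. Theorem 3 therefore applies to the Gaussian, Gaussian mixture and $1.5$-stable measurement noises considered there.

### B. The Average Can Outperform Every Imputed Filter

Let $T=1$ and $g_1=1$. Let $X_1$ be uniform on the circle $\mathbb R/\mathbb Z$, and let $q_1(z|x)\propto\operatorname{dist}(z,x)^{-\gamma}$ for $z\ne x$, with $1/2<\gamma<2/3$. Then $\ell_1=q_1$ and $\tau_1(u)\asymp u^{-(1-\gamma)/\gamma}$. Hence the MIPF satisfies the CLT.

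For every fixed $z$, however, the weights have tail index $1/\gamma<2$. Take $f=\mathbf 1\{z-x\in(0,1/2)\}$. The variables $\ell_1(f-1/2)$ are symmetric, and the stable limit theorem shows that $\pi^N_{1,z}(f)-1/2$ has exact order $N^{-(1-\gamma)}$. This is slower than $N^{-1/2}$.

### C. Sharpness Under the Hypotheses of [1]

Let $T=1$, $g_1=1$ and $\mathsf X=\mathsf Z_1=\{0,1,\dots\}$. Take a strictly positive probability vector $\omega$ with $\omega_0=1/2$, and set

$$K_1(x,\cdot)=\omega,\qquad q_1(z|x)=\tfrac12\big(\mathbf 1\{z=x\}+\omega_z\big),\qquad f=\mathbf 1\{x=0\}.$$

Linear interpolation in $x$ extends this to a model on $\mathbb R$ that satisfies all the hypotheses of [1]. Here $h_1=\omega$ and $\ell_1=\frac12+\mathbf 1\{z=x\}/(2\omega_z)$.

Put $b=\eta_1^N(\{0\})$ and $r_z=\eta_1^N(\{z\})/\omega_z$. Then $\pi^N_{1,0}(f)=3b/(1+2b)$, and $\pi^N_{1,z}(f)=b/(1+r_z)$ for $z\ge1$. The identity

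$$\frac1{1+r}=\frac{3-r}4+\frac{(r-1)^2}{4(1+r)}$$

gives

$$m_2(f)\ge\frac{3b}{2+4b}+\frac{b(1+2b)}8+\frac b4\sum_{z\ge1}\omega_z\mathbf 1\{r_z=0\}.$$

The sum of the first two terms is smooth in $b$ and equals $1/2$ at $b=\mathbb Eb=1/2$. Its mean is thus $1/2+O(1/N)$. If $z\ge1$ and $\omega_z\le1/(2N)$, then
$$\mathbb E[b\mathbf 1\{r_z=0\}]=\tfrac12(1-\omega_z)^{N-1}\ge\tfrac14.$$
The event $\ell_1>2N$ involves only such $z$. Consequently, for every $M$,

$$\mathbb E\,e_1^{N,M}(f)\ge\tfrac1{16}\tau_1(2N)-O(1/N). \tag{18}$$

The tail $\tau_1$ can be made to decay arbitrarily slowly by the choice of $\omega$. Thus the hypotheses of [1] imply no rate at all.

Choosing $\omega_z\propto z^{-1/(1-a)}$ for $z\ge1$ gives $\tau_1(u)\asymp u^{-a}$. Every exponent in Theorem 2 is therefore attained by the bias of a function of the state alone. At $a=1/2$, all weight moments of order below $3/2$ are finite. Yet $\sqrt n\,e_1^{n,n}(f)$ is bounded in $L^2$ with mean eventually bounded away from zero, so the centered CLT fails.

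In all these models, imputing from the filter's own particles gives the rate $n^{-1/2}$ by Theorem 4(b). An estimated imputing function can thus be more accurate than the exact one.

### D. The Number of Imputations

The condition $n_k/\log k\to\infty$ cannot be replaced by $n_k\ge c\log k$ for any fixed $c>0$. Let $X_1=Z_1$ be a fair bit, and use independent runs with $N_k=k$ and $M_k=\lceil c\log k\rceil$. Almost surely, both states occur among the particles for all large $k$. The estimated probability of state $1$ is then the fraction of imputations equal to $1$.

By Cramér's theorem, this fraction exceeds $1/2+\epsilon$ with probability $k^{-cI(\epsilon)+o(1)}$, where $I(\epsilon)\to0$ as $\epsilon\to0$. For small $\epsilon$, these probabilities are not summable. The second Borel–Cantelli lemma shows that convergence fails almost surely.

## VII. Conclusion

We replaced the iterated limit of [1] by a finite-sample bound and a joint strong law, assuming only a bounded observed-data likelihood with positive predictive mean. For exact imputations and $N=M$, the tails $\tau_t$ determine exactly which rates $N^{-a}$, $0<a\le1/2$, hold for all bounded functions of the state and missing data, and whether the centered CLT holds for that class. For functions of the state alone, the conditions are sufficient and are sharp in the sense of (18), but we do not claim that they are necessary in every model. All results concern a fixed horizon.
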